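\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\def\x{{\bf x}} \def\y{{\bf y}} \def\w{{\bf w}} \def\g{{\bf g}}
\def\bu{{\bf u}} \def\z{{\bf z}} \def\p{{\bf p}} \def\br{{\bf r}}
\def\bd{{\bf d}} \def\1{{\bf 1}}
\def\mR{{\mathbb R}} \def\mE{{\mathbb E}} \def\mP{{\mathbb P}}
\def\cZ{{\mathcal Z}} \def\cC{{\mathcal C}} \def\cU{{\mathcal U}}
\def\cD{{\mathcal D}} \def\cE{{\mathcal E}}
\def\eps{\varepsilon}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Proj}{Proj}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Choosing the known support in partial $\ell_1$ optimization --\\
limits and collapse of the phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
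\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

Partial $\ell_1$ optimization recovers a $k$-sparse vector in $\mR^n$ from $m$ Gaussian equations with the help of $\eta k$ known locations of its support. Its phase transition and large deviations are known when these locations are fixed before the matrix is drawn. Locations supplied by feedback depend on the matrix, and we ask how far the best such choice can move the transition. We consider a fixed vector, with $k=\beta n$, $m=\alpha n$ and $n\to\infty$. No choice succeeds if the lower tail rate of a fixed choice exceeds the entropy of the available choices. We prove that this bound is asymptotically attained as $\eta\to1$, provided $\beta\geq\exp(-(1-\eta)^{-1/2})$. The transition can drop all the way to the trivial limit $\alpha=\beta$. This happens on a region that contains $\eta=1/2$, $\beta\geq 7/8$, and whose boundary as $\eta\to1$ is $\beta=(1+o(1))/\sqrt{\pi\log(1/(1-\eta))}$. For $\beta\leq1/2$ and $(1-\eta)\beta\to0$ we also determine, up to an additive $o(1)$, the factor by which the best choice shrinks the excess $m-k$. The positive results establish that good locations exist; they do not give an algorithm for finding them.

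\vspace*{0.25in} \noindent {\bf Index Terms: Partial $\ell_1$; feedback; phase transitions; large deviations; random zonotopes}.

\section{Introduction}
\label{sec:intro}

The performance of $\ell_1$ optimization on large Gaussian linear systems is known very precisely. Qualitative guarantees such as those of \cite{CRT} were followed by the exact location of the phase transition (PT) in \cite{Donoho,Sto09}. One proposal for getting past this transition is to give the optimization a part of the support of the solution. This paper studies how much that proposal can deliver at best.

Let $A$ be an $m\times n$ matrix with i.i.d. standard normal entries. Let $\tilde\x\in\mR^n$ be a fixed vector with support $K$ of size $k$, and let $\y=A\tilde\x$. We work in the linear regime $k=\beta n$, $m=\alpha n$, where $0<\beta<\alpha<1$ are constants and $n\to\infty$. An event has \emph{overwhelming probability} if the probability of its complement is exponentially small in $n$. Given a set $\Pi\subset K$ of size $\eta k$, $0<\eta<1$, the \emph{partial} $\ell_1$ is the linear program
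\begin{eqnarray}
\mbox{min} & & \sum_{i\notin\Pi}|\x_i| \nonumber\\
\mbox{subject to} & & A\x=\y. \label{eq:partial}
\end{eqnarray}
We say that $\Pi$ \emph{succeeds} if $\tilde\x$ is the unique solution of (\ref{eq:partial}).

This program was studied by Vaswani and Lu \cite{VasLu}. For a set $\Pi$ fixed in advance, Stojnic found its PT $\alpha_w(\beta,\eta)$ (see \cite{Sto13}), the large deviation rates on both sides of the PT \cite{Sto16}, and its behavior in finite dimensions \cite{Sto16fin}. Weighted versions, again with prior information independent of $A$, are analyzed in \cite{KXAH}. Restricted isometry arguments \cite{VasLu,FMSY,BSV} can handle all sets $\Pi$ at once. Such guarantees cover the worst $\Pi$, so they cannot go below $\alpha_w$.

The motivation for (\ref{eq:partial}) in \cite{Sto13,Sto16} is feedback: an earlier computation identifies some locations, and these are used again. A set $\Pi$ obtained in this way depends on $A$, and then $\alpha_w$ need not be a barrier. The introduction of \cite{Sto16} points out that it matters which part of the support is known, but does not quantify this. We therefore define the \emph{best-choice threshold}
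\begin{equation}
\alpha_*(\beta,\eta)\triangleq\inf\{\alpha\in(\beta,1):\ \mbox{with overwhelming probability some } \Pi\subset K,\ |\Pi|=\eta k,\mbox{ succeeds}\}.
\label{eq:alphastar}
\end{equation}
It is the benchmark for every scheme that ends by solving (\ref{eq:partial}) with $\eta k$ correct locations, whatever the scheme knows and however long it runs. We have $\beta\leq\alpha_*\leq\alpha_w$, and $\alpha_w>\beta$ for every $\eta<1$. We are not aware of earlier results on $\alpha_*$.

A union bound shows that no $\Pi$ succeeds if the lower tail rate of \cite{Sto16} exceeds the entropy of the choice of $\Pi$ (Theorem \ref{thm:lower}). Our main work goes into the converse. With $\eps=1-\eta$, the results are as follows.
\begin{itemize}
\item For small $\eps$ and $\beta\geq\exp(-\eps^{-1/2})$, some $\Pi$ succeeds as soon as the rate is below the entropy by a margin that is $o(\beta\eps)$ as $\eps\to0$ (Theorem \ref{thm:tight}).
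\item The PT can \emph{collapse}, meaning that $\alpha_*=\beta$. A well chosen part of the support then requires no more equations, to first order, than the entire support. As $\eps\to0$, the boundary of the collapse is at $\beta=(1+o(1))/\sqrt{\pi\log(1/\eps)}$. For each fixed $\eta$, collapse occurs for all $\beta$ close enough to $1$ (Theorem \ref{thm:collapse}).
\item If $\beta\leq1/2$ and $\beta\eps\to0$, then $(\alpha_*-\beta)/(\alpha_w-\beta)=y+o(1)$, where $y\in(0,1)$ solves $y(1-\log y)=\log\beta/\log(\beta\eps)$ (Theorem \ref{thm:sparse}).
\end{itemize}

We recast the problem as that of mapping a $0/1$ vector into a random zonotope by a Gaussian matrix. This is a random feasibility problem in the sense of \cite{Alt}, and we treat it by the second moment method, as was done for the symmetric perceptron in \cite{APZ}. Two obstacles arise. First, the zonotope is not a product set. We bound its pair probabilities through a logarithmic Sobolev inequality of Aishwarya and Rotem \cite{AR}. Second, two typical $0/1$ vectors are positively correlated, which spoils the plain second moment. We remove the correlation by rounding a fractional solution that is computed from very few matrix-vector products. The idea of conditioning on an iteration before taking moments comes from Bolthausen \cite{Bolt} and Ding and Sun \cite{DingSun}. The use of concentration to amplify a subexponential probability goes back to Frieze \cite{Frieze}.

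Section \ref{sec:fixed} recalls what is known for a fixed $\Pi$. Section \ref{sec:best} proves the lower and upper bounds for the best $\Pi$, and Section \ref{sec:pt} turns them into statements about the PT. Section \ref{sec:hidden} treats the hidden partial $\ell_1$, in which the support estimate also contains wrong locations.

\section{Partial $\ell_1$ -- a fixed known support}
\label{sec:fixed}

We use the notation
\[
\eps=1-\eta,\qquad \ell=\eps k,\qquad \delta=\alpha-\beta,\qquad N=n-k,\qquad M=n-m,
\]
and $H(t)=-t\log t-(1-t)\log(1-t)$. Integer parts are suppressed. The standard Gaussian measure is $\gamma$, the Euclidean unit ball is $B$, and $\|\cdot\|$ is the Euclidean or operator norm. Limits in $\beta$ and $\eps$ are always taken after $n\to\infty$. After changing the signs of some columns of $A$, we may assume that $\tilde\x\geq0$.

We start from the following result. The rate is written in the form given in \cite[Section 3.3]{Sto16}.

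\begin{theorem}[{\cite[Theorems 1 and 8]{Sto16}}]
\label{thm:source}
Let $\Pi$ be fixed, let $P_{cor}$ be the probability that it succeeds, and put $s=\beta\eps$. Let $\alpha_w\in(\beta,1)$ be the unique solution of
\begin{equation}
\alpha_w-\beta=(1-\beta)\erfc(q),\qquad \alpha_w-\beta+s=(1-\beta)\frac{e^{-q^2}}{\sqrt\pi\,q},\qquad q>0.
\label{eq:alphaw}
\end{equation}
If $\alpha>\alpha_w$, then $\Pi$ succeeds with overwhelming probability. If $\alpha<\alpha_w$, then $P_{cor}=e^{-nR(\alpha,\beta,s)+o(n)}$, where
\begin{multline}
R(\alpha,\beta,s)=\min_{v>0}\big\{(\delta+s)v^2-(1-\alpha)\log\erf(v)\big\}\\
-\min_{v\geq0}\big\{(\delta+s)v^2+\delta\log\erfc(v)\big\}-(1-\beta)H\Big(\frac{\delta}{1-\beta}\Big).
\label{eq:R}
\end{multline}
\end{theorem}

At $\alpha=\alpha_w$ both minima are attained at $v=q$, and (\ref{eq:R}) vanishes. We set $R=0$ for $\alpha\geq\alpha_w$. This defines a continuous function for all $0<s<\beta<\alpha<1$. An extra equation never hurts, so $R$ is nonincreasing in $\alpha$, and $P_{cor}=e^{-nR+o(n)}$ holds for every $\alpha$.

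\subsection{High-dimensional geometry}
\label{sec:geom}

Let $\cU$ be the set of vectors in $\{0,1\}^K$ with exactly $\ell$ ones. We encode $\Pi$ by the indicator $\bu\in\cU$ of $K\setminus\Pi$. Taking directional derivatives of the objective at $\tilde\x$ gives the usual null-space condition: $\Pi$ succeeds if and only if
\begin{equation}
-\langle\bu,\w_K\rangle<\|\w_{K^c}\|_1\quad\mbox{for all nonzero }\w\in\ker A.
\label{eq:nsp}
\end{equation}
In particular no $\Pi$ can succeed when $m<k$, since $\ker A$ then contains a nonzero vector supported on $K$.

The kernel of $A$ is a uniformly distributed subspace of dimension $M$. We may therefore realize it as the row space of an $M\times n$ standard Gaussian matrix $W=(G\ \ V)$, where $G$ holds the $k$ columns in $K$ and $V$ holds the other $N$. Define the zonotope
\[
\cZ\triangleq V[-1,1]^N\subset\mR^M .
\]
It is convex, symmetric and independent of $G$, and its support function is $\theta\mapsto\|V^T\theta\|_1$. Substituting $\w=W^T\theta$ in (\ref{eq:nsp}) gives, simultaneously for all $\Pi$,
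\begin{equation}
\Pi\mbox{ succeeds}\quad\Longleftrightarrow\quad G\bu\in\inte\cZ .
\label{eq:zono}
\end{equation}
The vector $G\bu/\sqrt\ell$ is standard Gaussian. Theorem \ref{thm:source}, used with $\eta=1-s/\beta$, thus says that
\begin{equation}
\mE\,\gamma\big(\cZ/\sqrt{sn}\big)=e^{-nR(\alpha,\beta,s)+o(n)}\qquad\mbox{for every }s\in(0,\beta).
\label{eq:annealed}
\end{equation}
It also follows that $R$ and $\alpha_w$ are nondecreasing in $s$.

\subsection{Properties of $R(\alpha,\beta,s)$}
\label{sec:propR}

We need two more facts about the rate. First, if $\alpha\leq\alpha_w(\beta,1-s/\beta)$ and $s\leq s'<\beta$, then
\begin{equation}
R(\alpha,\beta,s')\leq R(\alpha,\beta,s)+(s'-s)\max\{1,\log(1/s)\}.
\label{eq:Rlip}
\end{equation}
Indeed, both rates are given by (\ref{eq:R}), and the second minimum there is nondecreasing in $s$. The first minimum grows by at most $(s'-s)v^2$, where $v$ is its minimizer at $s$. This minimizer satisfies $(1-\alpha)e^{-v^2}=\sqrt\pi(\delta+s)v\erf(v)$. Since $\sqrt\pi\erf(1)>1$, either $v<1$ or $e^{-v^2}\geq s$.

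Second, as $\alpha$ decreases to $\beta$,
\begin{equation}
R(\alpha,\beta,s)\ \uparrow\ R_0(\beta,s)\triangleq\min_{v>0}\big\{sv^2-(1-\beta)\log\erf(v)\big\}.
\label{eq:R0}
\end{equation}
To see this, note that $v^2+\log\erfc(v)=\log\big(\frac{2}{\sqrt\pi}\int_0^\infty e^{-t^2-2tv}dt\big)$ is convex, with value $0$ and slope $-2/\sqrt\pi$ at $v=0$. The second minimum in (\ref{eq:R}) therefore lies in $[-\delta^2/(\pi s),0]$. Both it and the entropy term vanish as $\delta\to0$.

\section{Partial $\ell_1$ -- the best known support}
\label{sec:best}

\subsection{Lower bound}

There are $|\cU|\leq e^{n\beta H(\eps)}$ candidates for $\Pi$, and each succeeds with probability $e^{-nR(\alpha,\beta,\beta\eps)+o(n)}$. This limits every kind of feedback.

\begin{theorem}
\label{thm:lower}
Let $0<\beta<\alpha<1$ and $0<\eps<1$. If $R(\alpha,\beta,\beta\eps)>\beta H(\eps)$, then with overwhelming probability no $\Pi\subset K$ of size $\eta k$ succeeds. In particular, $\alpha_*\geq\alpha$.
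\end{theorem}
\begin{proof}
Take a union bound over $\cU$.
\end{proof}

\subsection{Upper bound}
\label{sec:upper}

We now look for $\bu\in\cU$ with $G\bu\in\inte\cZ$. We first find a fractional vector $\p$, with entries near $\eps$, whose image lies essentially in a smaller copy $\lambda\cZ$. We then round $\p$ so that the image of the rounding error lies in $(1-\lambda)\cZ$. Throughout this subsection $\alpha,\beta,\eps$ are fixed, and so are two parameters $0<\tau\leq1$ and $0\leq\lambda<1$ such that
\begin{equation}
\eps(1+\tau)<1,\qquad
(1-\beta)\exp\Big(-\frac{\tau^2\lambda^2}{\pi\eps^2(1+\tau^2)^2}\Big)\leq\frac{2\beta\tau^2}{\pi(1+\tau^2)},\qquad
s_1\triangleq\frac{\beta\eps(1-\eps)}{(1-\lambda)^2}<\beta .
\label{eq:cond}
\end{equation}
We will use the standard bounds $\mP(\|G\|>3\sqrt n)\leq e^{-n/2}$ and $\mP(\|V\|>3\sqrt N)\leq e^{-N/2}$.

\subsubsection{Approximate solutions suffice}
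\label{sec:boost}

For a constant $\bar\lambda\in(0,1)$, let $\Phi(W)=\min_{\bu\in\cU}\dist(G\bu,\bar\lambda\cZ)$. We claim that
\begin{equation}
\mP\big(\Phi\leq o(n)\big)\geq e^{-o(n)}\quad\Longrightarrow\quad\mbox{some $\Pi$ succeeds with overwhelming probability.}
\label{eq:boost}
\end{equation}

We first check that $\cZ$ contains a large ball, which is a form of Kashin's theorem \cite{Kashin}. For a unit vector $\theta$ and $c\in(0,1)$, bounding the Gaussian density by its maximum gives
\[
\mP(\|V^T\theta\|_1\leq2cN)\leq(2\pi)^{-N/2}\frac{(4cN)^N}{N!}\leq(5c)^N .
\]
The unit sphere of $\mR^M$ has a $c/3$-net with at most $(9/c)^M$ points. If $\|V\|\leq3\sqrt N$, moving to the nearest point of the net changes $\|V^T\theta\|_1$ by at most $cN$. Since $M/N=(1-\alpha)/(1-\beta)<1$, the product $(9/c)^M(5c)^N$ is exponentially small for a small enough $c=c(\alpha,\beta)$. Hence $\cZ\supset cNB$ with overwhelming probability.

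Next, $\Phi$ is a minimum of functions $\|G\bu+V\z\|$ with $\|\bu\|^2+\|\z\|^2\leq n$. It is therefore $\sqrt n$-Lipschitz in the Frobenius norm $\|\cdot\|_F$, and Gaussian concentration gives $\mP(|\Phi-\mE\Phi|\geq t)\leq2e^{-t^2/(2n)}$. The hypothesis of (\ref{eq:boost}) forces $\mE\Phi=o(n)$. Then $\Phi<(1-\bar\lambda)cN$ with overwhelming probability. Together with $\cZ\supset cNB$, this puts some $G\bu$ in $\inte\cZ$, and (\ref{eq:boost}) follows from (\ref{eq:zono}).

\subsubsection{The measure of a typical zonotope}
\label{sec:quenched}

The expectation in (\ref{eq:annealed}) could in principle come from rare matrices $V$. We show that, after a negligible enlargement, a typical $V$ does as well. For fixed $s\in(0,\beta)$, with probability tending to one,
\begin{equation}
\gamma(\cC_s)\geq e^{-nR(\alpha,\beta,s)-o(n)},\qquad\mbox{where }\ \cC_s\triangleq\cZ/\sqrt{sn}+n^{2/5}B .
\label{eq:quenched}
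\end{equation}

Put $b=n^{1/4}$ and
\[
\varphi_V(\g)=\frac b2\dist\big(\g,\cZ/\sqrt{sn}\big)^2,\qquad \Psi(V)=\log\int e^{-\varphi_V}d\gamma,\qquad d\nu=e^{-\varphi_V-\Psi(V)}d\gamma .
\]
Write the point of $\cZ/\sqrt{sn}$ nearest to $\g$ as $V\z(\g)/\sqrt{sn}$, with a measurable choice of $\z(\g)\in[-1,1]^N$. The map $\bd(\g)=b(\g-V\z(\g)/\sqrt{sn})$ is odd because $\cZ$ is symmetric. It is $b$-Lipschitz because $\cZ$ is convex.

The function $\varphi_V$ is even and convex. Hence $\nu$ is even and satisfies the Poincar\'e inequality with constant $1$ \cite{BL}. It follows that $\mE_\nu\langle\bd,\theta\rangle^2\leq b^2\|\theta\|^2$ for every $\theta$. For any $M\times N$ matrix $\Delta$ with columns $\Delta_j$, we obtain
\[
|\mE_\nu\langle\bd,\Delta\z\rangle|\leq\sum_{j=1}^N\mE_\nu|\langle\bd,\Delta_j\rangle|\leq b\sqrt n\,\|\Delta\|_F .
\]
Using the same $\z(\g)$ as a candidate for the matrix $V+\Delta$ gives
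\[
\varphi_{V+\Delta}(\g)\leq\varphi_V(\g)-\frac{\langle\bd(\g),\Delta\z(\g)\rangle}{\sqrt{sn}}+\frac{b}{2s}\|\Delta\|_F^2 .
\]
By Jensen's inequality,
\[
\Psi(V+\Delta)-\Psi(V)=\log\mE_\nu e^{\varphi_V-\varphi_{V+\Delta}}\geq-\frac{b}{\sqrt s}\|\Delta\|_F-\frac{b}{2s}\|\Delta\|_F^2 .
\]
Subdividing the segment from $V$ to $V+\Delta$ removes the quadratic term. Exchanging the endpoints then shows that $\Psi$ is $(b/\sqrt s)$-Lipschitz.

Gaussian concentration now gives $\log\mE e^{\Psi}\leq\mE\Psi+b^2/(2s)$ and $\mathrm{Var}\,\Psi\leq b^2/s$. Moreover $e^{\Psi}\geq\gamma(\cZ/\sqrt{sn})$ and $b^2=o(n)$. So (\ref{eq:annealed}) implies $\Psi\geq-nR-o(n)$ with probability tending to one. Finally, $e^{\Psi}\leq\gamma(\cC_s)+\exp(-n^{21/20}/2)$, which proves (\ref{eq:quenched}).

\subsubsection{Pairs of points in a symmetric convex body}
\label{sec:pairs}

Let $\cC$ be a symmetric convex body. Let $\g,\g'$ be jointly Gaussian standard vectors with $\mE\,\g(\g')^T=\rho I$. We will use the inequality
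\begin{equation}
\mP(\g\in\cC,\ \g'\in\cC)\leq\gamma(\cC)^{2/(1+\rho^2)} .
\label{eq:stab}
\end{equation}
Ordinary hypercontractivity has $|\rho|$ in place of $\rho^2$, which would not be enough here. The better exponent comes from \cite[Corollary 1.8]{AR}. That result says that the relative entropy of an even probability measure with a log-concave density with respect to $\gamma$ is at most a quarter of its relative Fisher information. In other words, for positive, smooth, even and log-concave $h$,
\begin{equation}
\Ent_\gamma(h)\leq\frac14\int\frac{\|\nabla h\|^2}{h}\,d\gamma .
\label{eq:lsi}
\end{equation}

We deduce (\ref{eq:stab}) by Gross's argument \cite{Gross}. By symmetry we may take $\rho\geq0$, and the cases $\rho=0,1$ are equalities. Let $T_t$ be the Ornstein--Uhlenbeck semigroup, and let $f=T_\sigma 1_{\cC}$ with $\sigma>0$. Put $q(t)=1+\rho^2e^{4t}$ and $h_t=(T_tf)^{q(t)}$. Each $h_t$ is positive, smooth and even, and it is log-concave by Pr\'ekopa's theorem. Since $q'=4(q-1)$, Gross's identity and (\ref{eq:lsi}) give
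\[
\frac{d}{dt}\log\|T_tf\|_{L^{q(t)}(\gamma)}=\frac{q'\Ent_\gamma(h_t)-(q-1)\int\|\nabla h_t\|^2/h_t\,d\gamma}{q^2\int h_t\,d\gamma}\leq0 .
\]
At $t_0=-\frac12\log\rho$ we have $q(t_0)=2$. Therefore
\[
\int f\,T_{2t_0}f\,d\gamma=\|T_{t_0}f\|_{L^2(\gamma)}^2\leq\|f\|_{L^{1+\rho^2}(\gamma)}^2 .
\]
As $e^{-2t_0}=\rho$, letting $\sigma\to0$ gives (\ref{eq:stab}).

\subsubsection{A fractional solution}
\label{sec:frac}

Let
\[
Q\triangleq\Big\{\p\in[\eps(1-\tau),\eps(1+\tau)]^K:\ \sum_i\p_i=\ell\Big\}\subset[0,1]^K .
\]
We first show that, with probability tending to one,
\begin{equation}
G\p^*\in\lambda\cZ\quad\mbox{for some }\p^*\in Q .
\label{eq:frac}
\end{equation}
Let $\cD\subset\mR^n$ be the cone generated by $Q\times[-\lambda,\lambda]^N$. It is closed and convex, and (\ref{eq:frac}) holds if $\ker W\cap\cD\neq\{0\}$. The subspace $\ker W$ is uniformly distributed and has dimension $m$. By \cite[Theorem I]{ALMT}, such a subspace meets a closed convex cone $\cD$ nontrivially with probability tending to one whenever $(m-\mE\dist(\g,\cD)^2)/\sqrt n\to\infty$, where $\g$ is standard Gaussian in $\mR^n$.

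To bound the distance, put $\mu=\sqrt{2/\pi}\,\tau/(1+\tau^2)$. Let $\bar\sigma$ be the average of $\mathrm{sign}(\g_i)$ over $i\in K$, and let $\zeta_i=(\mathrm{sign}(\g_i)-\bar\sigma)/(1+|\bar\sigma|)$. The $\zeta_i$ lie in $[-1,1]$ and sum to zero. Consider the vector whose entries are $\mu(1+\tau\zeta_i)$ on $K$, and $\g_i$ clipped to $[-\mu\lambda/\eps,\mu\lambda/\eps]$ off $K$. It lies in $\cD$. Using $\mE\bar\sigma^2=1/k$ and $\mE(|\g_i|-t)_+^2\leq e^{-t^2/2}$ for $t\geq0$, we get
\begin{eqnarray*}
\frac1n\mE\dist(\g,\cD)^2&\leq&\beta\Big(1-2\mu\tau\sqrt{2/\pi}+\mu^2(1+\tau^2)\Big)+(1-\beta)e^{-\mu^2\lambda^2/(2\eps^2)}+o(1)\\
&=&\beta-\frac{2\beta\tau^2}{\pi(1+\tau^2)}+(1-\beta)\exp\Big(-\frac{\tau^2\lambda^2}{\pi\eps^2(1+\tau^2)^2}\Big)+o(1).
\end{eqnarray*}
By (\ref{eq:cond}) this is at most $\beta+o(1)$. Since $\alpha>\beta$, (\ref{eq:frac}) follows.

The vector $\p^*$ depends on all of $G$, so we replace it by an approximation that reveals little about $G$. Put $j_0=\lfloor\log n\rfloor$ and $\p^0=\eps\1$, and iterate
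\[
\br^j=G\p^j-\Proj_{\lambda\cZ}(G\p^j),\qquad \p^{j+1}=\Proj_Q\Big(\p^j-\frac{G^T\br^j}{9n}\Big),\qquad 0\leq j<j_0 .
\]
This is projected gradient descent for the convex function $\frac12\dist(G\p,\lambda\cZ)^2$. Its gradient is $9n$-Lipschitz when $\|G\|\leq3\sqrt n$. In that case the value after $j_0$ steps exceeds the minimum over $Q$ by at most $9n\,\mathrm{diam}(Q)^2/(2j_0)$ \cite[Theorem 3.1]{BT}. Write $\p=\p^{j_0}$. By (\ref{eq:frac}), with probability tending to one,
\begin{equation}
\dist(G\p,\lambda\cZ)\leq3n/\sqrt{j_0}=o(n).
\label{eq:gd}
\end{equation}

Define the subspaces
\[
E=\mathrm{span}\{\br^j:j<j_0\}\subset\mR^M,\qquad F=\mathrm{span}\{\p^j:j\leq j_0\}+G^TE\subset\mR^K .
\]
Then $F$ contains $\1$ and $\p$, and $\dim F\leq2j_0+1$. We write $P_F$ and $P_F^\perp$ for the orthogonal projections onto $F$ and $F^\perp$, and similarly for $E$. Let $\mathcal H$ consist of $V$, the products $G\p^j$ and $G^T\br^j$ used by the iteration, the product $G\p$, and finally the products $G(G^T\br^j)$, $j<j_0$. The event (\ref{eq:gd}) is determined by $\mathcal H$. We claim that
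\begin{equation}
\mbox{given $\mathcal H$, the restriction of $G$ to $F^\perp$ is a standard Gaussian matrix from $F^\perp$ to $E^\perp$.}
\label{eq:fresh}
\end{equation}
To prove this, condition on $V$ and reveal the products one at a time. Each is taken with a vector determined by the past. In suitable orthonormal bases, it therefore reveals at most one row or one column of the block of $G$ that is still unexplored. The rest of that block remains standard Gaussian. At the end the unexplored block is $P_E^\perp GP_F^\perp$. Also $P_EGP_F^\perp=0$, because $G^TE\subset F$. This proves (\ref{eq:fresh}).

\subsubsection{Overlaps of random roundings}
\label{sec:overlap}

In this part $\p$ and $F$ are held fixed, and all error terms are uniform in them. Put
\[
a=\|\p\|^2/\ell=\eps+\|\p-\eps\1\|^2/\ell\ \in\ [\eps,\eps(1+\tau^2)]\subset(0,1).
\]
Let $U\in\{0,1\}^K$ have independent entries with $\mE U=\p$, and let $U'$ be an independent copy. Call $U$ \emph{typical} if $\|P_F(U-\p)\|\leq n^{1/6}$. Since $\mE\|P_F(U-\p)\|^2\leq\dim F$, this holds with probability $1-o(1)$. Because $\1,\p\in F$, typical vectors satisfy
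\begin{equation}
\langle\1,U\rangle=\ell+O(n^{2/3}),\qquad\langle\p,U\rangle=a\ell+O(n^{2/3}),
\label{eq:typ1}
\end{equation}
and consequently
\begin{equation}
\langle P_F^\perp U,P_F^\perp U'\rangle=\langle U,U'\rangle-a\ell+O(n^{2/3}),\qquad\|P_F^\perp U\|^2=(1-a)\ell+O(n^{2/3}).
\label{eq:typ2}
\end{equation}
The same two formulas hold with $U-\p$ and $U'-\p$ in place of the projections.

Let $\rho$ be the cosine of the angle between $P_F^\perp U$ and $P_F^\perp U'$. With $L_a=\log(1/a)$ and a small enough absolute constant $a_0>0$, define
\begin{equation}
\Lambda(a)\triangleq\begin{cases}1-a, & a>a_0,\\ L_a+1-10(\log L_a)^2/L_a, & a\leq a_0.\end{cases}
\label{eq:Lambda}
\end{equation}
We take $a_0$ so small that $\Lambda(a)\geq L_a$ in the second case. In particular, $\Lambda(a)\geq1-a$ for all $a$. We will prove that
\begin{equation}
\mE\Big[1_{\{U,U'\ \mathrm{typical}\}}\exp\Big(\ell\Lambda(a)\frac{2\rho^2}{1+\rho^2}\Big)\Big]\leq e^{o(n)} .
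\label{eq:overlap}
\end{equation}

Put $x=\min\{1,\langle U,U'\rangle/\ell\}$ and $r=(x-a)/(1-a)$. For typical pairs, $\rho=r+o(1)$ by (\ref{eq:typ2}), and $r$ takes at most $n+1$ values. Fix a typical $U$ and a value of $r$. It suffices to show that $U'$ is typical and produces this value with probability at most $e^{-\ell J+o(n)}$, for some
\begin{equation}
J\geq\Lambda(a)\frac{2r^2}{1+r^2}.
\label{eq:need}
\end{equation}

The event in question requires $\langle U-\p,U'-\p\rangle=(1-a)\ell r+o(n)$, and we have $\|U-\p\|^2=(1-a)\ell+o(n)$. Hoeffding's inequality \cite{Hoeff} allows $J=2(1-a)r^2$. This proves (\ref{eq:need}) for $a>a_0$.

Now let $a\leq a_0$, and let $S$ be the support of $U$. By (\ref{eq:typ1}), $S$ has $\ell+o(n)$ elements and the average of $\p$ on $S$ is $a+o(1)$. The vector $U'$ must have $x\ell+o(n)$ ones in $S$. The Chernoff--Hoeffding bound \cite{Hoeff} allows
\[
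J=D(x\|a)\triangleq x\log\frac xa+(1-x)\log\frac{1-x}{1-a}=x\log\frac xa+(1-a)(1-r)\log(1-r).
\]
Outside $S$, the expected number of ones of $U'$ is $(1-a)\ell+o(n)$. A typical $U'$ with the given $r$ has only $(1-r)(1-a)\ell+o(n)$ ones there. For $r\geq0$, independence and the multiplicative Chernoff bound for the lower tail therefore allow the larger value
\begin{eqnarray}
J&=&D(x\|a)+(1-a)\big(r+(1-r)\log(1-r)\big)\nonumber\\
&=&x\log\frac xa+(1-a)\big(r+2(1-r)\log(1-r)\big).
\label{eq:J}
\end{eqnarray}
We check (\ref{eq:need}) in three ranges, each time for small enough $a_0$. In the last two we use $x\log(x/a)\geq r\log(r/a)$, which holds because $x\geq r\geq a$ there.
\begin{enumerate}
\item Let $|r|\leq a^{1/10}$. This includes all negative values, since $r\geq-a/(1-a)$. Then
\[
D(x\|a)\geq\frac{(x-a)^2}{2\max\{x,a\}}\geq\frac{(1-a)^2r^2}{4a^{1/10}}\geq2(L_a+1)r^2 .
\]
\item Let $a^{1/10}\leq r\leq1/2$. Then
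\[
D(x\|a)\geq0.9\,rL_a-r\geq0.8\,r(L_a+1)\geq(L_a+1)\frac{2r^2}{1+r^2}.
\]
\item Let $r\geq1/2$, and put $t=1-r$. Since $r\log r\geq-t$, the value (\ref{eq:J}) satisfies
\[
J\geq r(L_a+1)-a-t-2t\log(1/t).
\]
The identity $2r^2/(1+r^2)=r-rt^2/(1+r^2)$ gives
\[
\Lambda(a)\frac{2r^2}{1+r^2}\leq r(L_a+1)-\frac{5(\log L_a)^2}{L_a}-\frac{L_at^2}{4}.
\]
Furthermore,
\[
t+2t\log(1/t)\leq\frac{L_at^2}{4}+\frac{(1+2\log L_a)^2}{L_a}.
\]
For $t\geq1/L_a$ this follows from the arithmetic-geometric mean inequality. For $t\leq1/L_a$ it holds because the left side is increasing. It remains to note that $a+(1+2\log L_a)^2/L_a\leq5(\log L_a)^2/L_a$ for small $a$.
\end{enumerate}
This proves (\ref{eq:need}), and hence (\ref{eq:overlap}).

\subsubsection{The second moment}
\label{sec:second}

The preceding steps combine into the following sufficient condition.

\begin{theorem}
\label{thm:general}
Let $0<\beta<\alpha<1$ and $0<\eps<1$. Let $\tau\in(0,1]$ and $\lambda\in[0,1)$ satisfy (\ref{eq:cond}), and let $\Lambda$ be as in (\ref{eq:Lambda}). If
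\begin{equation}
R(\alpha,\beta,s_1)<\beta\eps\inf_{\eps\leq a\leq\eps(1+\tau^2)}\Lambda(a),
\label{eq:criterion}
\end{equation}
then with overwhelming probability some $\Pi\subset K$ of size $\eta k$ succeeds.
\end{theorem}

\begin{proof}
By continuity of $R$, we can choose $0<\lambda'<1-\lambda$ so that $s'=\beta\eps(1-\eps)/\lambda'^2$ is less than $\beta$ and (\ref{eq:criterion}) holds with $s'$ in place of $s_1$. Condition on a value of $\mathcal H$ for which (\ref{eq:gd}) holds and (\ref{eq:quenched}) holds at $s'$. Such values have probability $1-o(1)$.

Let $\cC=\cC_{s'}\cap E^\perp$, and let $\omega$ be its standard Gaussian measure in $E^\perp$. The Gaussian measure of the section of $\cC_{s'}$ by a translate of $E^\perp$ is an even, log-concave function of the translation. It is therefore largest at the origin. Hence, for large $n$,
\begin{equation}
\omega\geq\gamma(\cC_{s'})\geq e^{-\ell\Lambda(a)}.
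\label{eq:omega}
\end{equation}
Define
\[
X=\sum_{\bu\ \mathrm{typical}}\mP(U=\bu)\,1\Big\{\frac{GP_F^\perp\bu}{\|P_F^\perp\bu\|}\in\cC\Big\}.
\]
By (\ref{eq:fresh}), each vector in this sum is conditionally standard Gaussian in $E^\perp$. Two of them have the correlation $\rho$ of Section \ref{sec:overlap}. Thus $\mE(X|\mathcal H)=(1-o(1))\omega$. By (\ref{eq:stab}), (\ref{eq:omega}) and (\ref{eq:overlap}),
\[
\mE(X^2|\mathcal H)\leq\omega^2\,\mE_{U,U'}\Big[1_{\{U,U'\ \mathrm{typical}\}}\,\omega^{-2\rho^2/(1+\rho^2)}\Big]\leq\omega^2e^{o(n)} .
\]
The Cauchy--Schwarz inequality gives $\mP(X>0|\mathcal H)\geq e^{-o(n)}$.

Now average over $\mathcal H$ and discard the event $\|G\|>3\sqrt n$, which is exponentially unlikely. With probability at least $e^{-o(n)}$, we have (\ref{eq:gd}), $\|G\|\leq3\sqrt n$ and $X>0$. Take a vector $\bu$ that contributes to $X$, and write
\[
G\bu=G\p+GP_F(\bu-\p)+GP_F^\perp\bu .
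\]
The first term is within $o(n)$ of $\lambda\cZ$. The second has norm at most $3n^{2/3}$. For the third, (\ref{eq:typ2}) and $a\geq\eps$ give $\|P_F^\perp\bu\|\leq(\lambda'+o(1))\sqrt{s'n}$. By the definition of $\cC_{s'}$, this term is within $n^{9/10}$ of $(\lambda'+o(1))\cZ$.

Fix $\bar\lambda\in(\lambda+\lambda',1)$. We have shown that $\dist(G\bu,\bar\lambda\cZ)=o(n)$. By (\ref{eq:typ1}), changing $O(n^{2/3})$ entries turns $\bu$ into an element of $\cU$, and this moves $G\bu$ by $O(n^{5/6})$. So the hypothesis of (\ref{eq:boost}) holds, and the theorem follows.
\end{proof}

\subsection{Comparing the two bounds}
\label{sec:compare}

Let $L=\log(1/\eps)$. Assume that $\eps$ is below a small absolute constant, that $\log(1/\beta)\leq\eps^{-1/2}$, and that $\alpha\leq\alpha_w$. Choose
\[
\tau=1/L,\qquad\lambda=\eps^{2/3}.
\]
In the middle condition of (\ref{eq:cond}), the left side is at most $\exp(-\eps^{-2/3}/(13L^2))$ and the right side is at least $\exp(-\eps^{-1/2})/(\pi L^2)$. Also $s_1\leq(1+3\lambda)\beta\eps<\beta$. So (\ref{eq:cond}) holds. By (\ref{eq:Rlip}) and the monotonicity of $R$,
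\begin{equation}
R(\alpha,\beta,s_1)\leq R(\alpha,\beta,\beta\eps)+3\lambda\beta\eps(\eps^{-1/2}+L)\leq R(\alpha,\beta,\beta\eps)+6\eps^{1/6}\beta\eps .
\label{eq:loss1}
\end{equation}
For $\eps\leq a\leq\eps(1+\tau^2)$ we have $a\leq a_0$ and $L-L^{-2}\leq L_a\leq L$, and therefore
\begin{equation}
\Lambda(a)\geq L+1-11(\log L)^2/L .
\label{eq:loss2}
\end{equation}
Since $\eps L\leq H(\eps)\leq\eps(L+1)$, the right side of (\ref{eq:criterion}) is nearly the full entropy $\beta H(\eps)$. This leads to our main result.

\begin{theorem}[Best-choice partial $\ell_1$]
\label{thm:tight}
There is an absolute constant $\eps_0>0$ with the following property. Let $0<\eps=1-\eta\leq\eps_0$, $L=\log(1/\eps)$, and $\exp(-\eps^{-1/2})\leq\beta<\alpha<1$. Consider the ratio of rate to entropy,
\[
\boxed{\ \chi(\alpha,\beta,\eps)\triangleq\frac{R(\alpha,\beta,\beta\eps)}{\beta H(\eps)}.\ }
\]
\begin{enumerate}
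\item If $\chi>1$, then with overwhelming probability no $\Pi\subset K$ of size $\eta k$ succeeds.
\item If $\chi\leq1-12\big(\frac{\log L}{L}\big)^2$, then with overwhelming probability some $\Pi\subset K$ of size $\eta k$ succeeds.
\end{enumerate}
\end{theorem}

\begin{proof}
The first part is Theorem \ref{thm:lower}. In the second part we may assume $\alpha\leq\alpha_w$, since otherwise a fixed $\Pi$ succeeds. The hypothesis gives $R(\alpha,\beta,\beta\eps)\leq\beta\eps(L+1-12(\log L)^2/L)$. For small $\eps$ we have $6\eps^{1/6}<(\log L)^2/L$. So (\ref{eq:loss1}) and (\ref{eq:loss2}) imply (\ref{eq:criterion}), and Theorem \ref{thm:general} applies.
\end{proof}

\section{Best-choice partial $\ell_1$ -- phase transitions}
\label{sec:pt}

To translate these bounds into statements about $\alpha_*$, we use the decreasing function
\[
\cE(t)\triangleq\min_{v>0}\big\{v^2-t^{-1}\log\erf(v)\big\}.
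\]
As $t\to0$,
\begin{equation}
\cE(t)=\log(1/t)-\tfrac12\log\big(\pi\log(1/t)\big)+1+o(1).
\label{eq:E}
\end{equation}
Indeed, put $v^2=\log(1/t)-\frac12\log(\pi\log(1/t))+w$. Since $-\log\erf(v)\sim e^{-v^2}/(v\sqrt\pi)$, the term $-t^{-1}\log\erf(v)$ equals $e^{-w}+o(1)$, uniformly for bounded $w$. The function $w+e^{-w}$ has its strict minimum $1$ at $w=0$. The objective is convex in $v$, so the local minimum found in this window is global.

\subsection{Collapse of the phase transition}

By (\ref{eq:R0}), the rate stays finite as $\alpha\downarrow\beta$. The entropy of the choice of $\Pi$ may therefore exceed it for every $\alpha>\beta$. We have
\[
\frac{R_0(\beta,\beta\eps)}{\beta\eps}=\cE\Big(\frac{\beta\eps}{1-\beta}\Big),
\]
which decreases in $\beta$. Take $\beta=c/\sqrt{\pi L}$ with $c>0$ fixed, and let $\eps\to0$. Then (\ref{eq:E}) gives
\begin{equation}
\frac{R_0(\beta,\beta\eps)}{\beta\eps}=L+1-\log c+o(1),\qquad\mbox{whereas}\qquad\frac{H(\eps)}{\eps}=L+1+o(1).
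\label{eq:compare}
\end{equation}
The comparison is decided by the constant term, and Theorem \ref{thm:tight} is accurate enough to resolve it.

\begin{theorem}[Collapse]
\label{thm:collapse}
Let $0<\beta<1$ and $\eps=1-\eta$.
\begin{enumerate}
\item For every $\xi\in(0,1)$ there is $\eps(\xi)>0$ such that, for $0<\eps<\eps(\xi)$,
\[
\alpha_*(\beta,\eta)=\beta\ \mbox{ if }\ \beta\geq\frac{1+\xi}{\sqrt{\pi\log(1/\eps)}},\qquad\quad
\alpha_*(\beta,\eta)>\beta\ \mbox{ if }\ \beta\leq\frac{1-\xi}{\sqrt{\pi\log(1/\eps)}}.
\]
\item For every $\eta\in(0,1)$ there is $\bar\beta(\eta)<1$ such that $\alpha_*(\beta,\eta)=\beta$ for all $\beta\geq\bar\beta(\eta)$. One can take $\bar\beta(1/2)=7/8$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, note that $(1-12(\log L/L)^2)H(\eps)/\eps=L+1+o(1)$. Let $\beta\geq(1+\xi)/\sqrt{\pi L}$, so that $\beta\geq\exp(-\eps^{-1/2})$ for small $\eps$. By (\ref{eq:R0}), monotonicity in $\beta$, and (\ref{eq:compare}) with $c=1+\xi$, the second part of Theorem \ref{thm:tight} applies to every $\alpha>\beta$. If instead $\beta\leq(1-\xi)/\sqrt{\pi L}$, then (\ref{eq:compare}) with $c=1-\xi$ gives $R_0(\beta,\beta\eps)>\beta H(\eps)$. By (\ref{eq:R0}), Theorem \ref{thm:lower} then applies to some $\alpha>\beta$.

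For the second part, use Theorem \ref{thm:general} with $\lambda=0$ and any $\tau\in(0,1]$ such that $\eps(1+\tau)<1$. Recall that $\Lambda(a)\geq1-a$ and $R\leq R_0$. The hypotheses therefore hold for every $\alpha>\beta$ as soon as
\[
\frac{1-\beta}{\beta}\leq\frac{2\tau^2}{\pi(1+\tau^2)}\qquad\mbox{and}\qquad
\min_{v>0}\Big\{\eps(1-\eps)v^2-\frac{1-\beta}{\beta}\log\erf(v)\Big\}<\eps\big(1-\eps(1+\tau^2)\big).
\]
Both left sides decrease to $0$ as $\beta\uparrow1$. For $\eps=1/2$ and $\beta=7/8$, take $\tau^2=0.3$ and $v=1/2$. The first condition reads $1/7\leq6/(13\pi)$, which is true. Since $\erf(1/2)>1/2$, the second follows from $1/16+(\log2)/7<0.162<0.175$.
\end{proof}

\subsection{The gain in the sparse regime}

Now let $\beta\leq1/2$ and $s=\beta\eps\to0$, and put $\Gamma=\log(1/s)$. By (\ref{eq:alphaw}),
\[
\frac{s}{1-\beta}=\frac{e^{-q^2}}{\sqrt\pi\,q}-\erfc(q).
\]
The right side decreases in $q$, and it is asymptotic to $\erfc(q)/(2q^2)$ as $q\to\infty$. Hence $q^2\sim\Gamma$ and
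\begin{equation}
\alpha_w-\beta=(2+o(1))s\Gamma .
\label{eq:awsparse}
\end{equation}

Fix $y'\in(0,1)$ and take $\delta=\alpha-\beta=2y's\Gamma$. Eventually $\alpha<\alpha_w$, so the rate is given by (\ref{eq:R}). We evaluate its three terms up to $o(\delta)$. By (\ref{eq:E}), the first minimum is
\[
(\delta+s)\,\cE\Big(\frac{\delta+s}{1-\alpha}\Big)=\delta\Big(\log\frac{1-\beta}{\delta}+1-\tfrac12\log(\pi\Gamma)\Big)+s\Gamma+o(\delta).
\]
In the second minimum put $v=w\sqrt\Gamma$. The objective becomes $\delta\big(w^2/(2y')-\log(w\sqrt{\pi\Gamma})+o(1)\big)$, uniformly on compact subsets of $w>0$. It is convex by Section \ref{sec:propR}, so its minimum is
\[
\delta\Big(\tfrac12-\tfrac12\log(\pi y'\Gamma)\Big)+o(\delta).
\]
The entropy term is $\delta(\log((1-\beta)/\delta)+1)+o(\delta)$. Subtracting the last two quantities from the first gives
\begin{equation}
R(\alpha,\beta,s)=s\Gamma\big(\phi(y')+o(1)\big),\qquad\phi(y)\triangleq1-y+y\log y .
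\label{eq:Rsparse}
\end{equation}
The function $\phi$ decreases strictly from $1$ to $0$ on $[0,1]$. Matching (\ref{eq:Rsparse}) with the entropy gives the following law.

\begin{theorem}
\label{thm:sparse}
Let $y=y(\beta,\eps)\in(0,1)$ be the solution of
\[
\boxed{\ y(1-\log y)=\frac{\log\beta}{\log(\beta\eps)}.\ }
\]
As $\beta\eps\to0$, uniformly in $0<\beta\leq1/2$ and $0<\eps<1$,
\[
\frac{\alpha_*(\beta,\eta)-\beta}{\alpha_w(\beta,\eta)-\beta}=y+o(1).
\]
\end{theorem}

\begin{proof}
The equation for $y$ says that $\phi(y)=L/\Gamma$. Hence $\beta H(\eps)=s(L+O(1))=s\Gamma(\phi(y)+o(1))$. It suffices to consider a sequence of parameters along which $y$ converges to some $y_*\in[0,1]$. Take $\alpha=\beta+2y's\Gamma$ as above.

If $0<y'<y_*$, then (\ref{eq:Rsparse}) and Theorem \ref{thm:lower} eventually give $\alpha_*\geq\alpha$. If $y_*<y'<1$, then $L/\Gamma\to\phi(y_*)>0$. In this case $\eps\to0$ and $\log(1/\beta)=O(L)$, so Theorem \ref{thm:tight} is available. Since $\chi\to\phi(y')/\phi(y_*)<1$, it eventually gives $\alpha_*\leq\alpha$. These two bounds, together with $\beta\leq\alpha_*\leq\alpha_w$ and (\ref{eq:awsparse}), show that the ratio tends to $y_*$.
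\end{proof}

\subsection{Numerical values}

For $\beta=7/8$ and $\eta=1/2$, equation (\ref{eq:alphaw}) gives $\alpha_w\approx0.982$, while Theorem \ref{thm:collapse} gives $\alpha_*=0.875$. Table \ref{tab:y} lists the limit in Theorem \ref{thm:sparse} along the curves $\eps=\beta^{c}$. For example, when $\eps=\beta$ the best choice removes about $81\%$ of the excess $m-k$. If instead $\eta$ is fixed and $\beta\to0$, then $y\to1$, and no choice of $\Pi$ improves on $\alpha_w$ to first order.

\begin{table}[h]
\caption{Limit of $(\alpha_*-\beta)/(\alpha_w-\beta)$ for $1-\eta=\beta^c$ and $\beta\to0$}\vspace{.1in}
\centering
\begin{tabular}{||c||c|c|c|c||}\hline\hline
$c$ & $1/4$ & $1/2$ & $1$ & $2$ \\ \hline
$y$ & $0.44$ & $0.30$ & $0.19$ & $0.10$ \\ \hline\hline
\end{tabular}
\label{tab:y}
\end{table}

\section{Hidden partial $\ell_1$}
\label{sec:hidden}

In the \emph{hidden} partial $\ell_1$ of \cite{Sto13,Sto16}, one is given a set $\kappa$ of $k$ locations, of which exactly $\eta k$ lie in $K$, and solves (\ref{eq:partial}) with $\kappa$ in place of $\Pi$. Assume that $(2-\eta)\beta<1$. Define $\alpha_*^{(hp)}$ as in (\ref{eq:alphastar}), now asking that some such $\kappa$ succeed.

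Let $\bu$ be the indicator of $K\setminus\kappa$. Let $\cZ_\kappa$ be the zonotope generated by the $N-\ell$ columns of $V$ outside $\kappa$. The argument of Section \ref{sec:geom} shows that $\kappa$ succeeds if and only if $G\bu\in\inte\cZ_\kappa$. Since $\cZ_\kappa\subset\cZ$, the success of $\kappa$ implies that of $\Pi=\kappa\cap K$. It also requires $\cZ_\kappa$ to have an interior, and hence $m\geq k+\ell$.

Conversely, fix the $\ell$ wrong locations in advance and delete their columns from $W$. What remains is problem (\ref{eq:zono}) with dimensions $(n-\ell,m-\ell,k)$ in place of $(n,m,k)$.

\begin{theorem}[Best-choice hidden partial $\ell_1$]
\label{thm:hidden}
If $(2-\eta)\beta<1$, then
\[
\max\big\{\alpha_*(\beta,\eta),(2-\eta)\beta\big\}\leq\alpha_*^{(hp)}(\beta,\eta)\leq\beta\eps+(1-\beta\eps)\,\alpha_*\Big(\frac{\beta}{1-\beta\eps},\eta\Big).
\]
If in addition $(\beta,\eta)$ satisfies one of the sufficient conditions for collapse in Theorem \ref{thm:collapse}, then $\alpha_*^{(hp)}=(2-\eta)\beta$.
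\end{theorem}

\begin{proof}
The two bounds were derived above. The sufficient conditions for collapse are preserved when $\beta$ is increased to $\beta/(1-\beta\eps)<1$. The upper bound then equals $\beta\eps+\beta=(2-\eta)\beta$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

We studied how far the PT of the partial $\ell_1$ can move when the known part of the support may depend on the Gaussian matrix. The lower tail rate of \cite{Sto16}, set against the entropy of the choice, gives a limit for all parameters. This limit is asymptotically attained as $\eta\to1$ in the range $\beta\geq\exp(-(1-\eta)^{-1/2})$. As consequences, we found a region in which $k+o(n)$ equations suffice, the asymptotic position of its boundary as $\eta\to1$, and the first-order gain in the sparse regime.

Two questions remain open. For fixed $(\beta,\eta)$ outside the collapse region, we have only bounds on $\alpha_*$, and we do not claim that Theorem \ref{thm:lower} is exact there. Also, the successful sets come from a second moment argument. We do not know whether a set attaining the collapse can be found in polynomial time, even when $\tilde\x$ is given.

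\end{document}
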